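# Minimax Rates under an Unknown Label-Flip Probability: from Logistic Regression to Bradley–Terry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression when each label is flipped with a probability that the learner does not know. Let $N$ be the sample size discounted for the noise. For regular designs, including all isotropic log-concave ones, we show that the minimax error over a ball in $\mathbb R^d$ is of order $\sqrt{d/N}+N^{-1/6}$, and we attain it in polynomial time. The first term is the rate for a known flip probability, so the price of not knowing it is polynomial in $N$ but independent of the dimension. We also find the rate at every signal strength within the ball. For the Bradley–Terry model with $K$ items, the price is governed by a Vandermonde functional of the scores, and our bounds match up to constants whenever $N\ge K^{3/2}$. Both results rest on a reduction that treats the scale in a debiased log-loss as a free parameter.

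## 1 Introduction

Binary labels are often wrong. In the simplest model, each label from a logistic model is flipped independently with a fixed probability. This model is used in econometrics (Hausman et al., 1998), crowdsourced ranking (Chen et al., 2013) and reward learning (Christiano et al., 2017). Ignoring the flips shrinks the fitted coefficients, which distorts both predicted probabilities and KL-regularized policies.

Zhou, Wu and Orabona (2025) handle a *known* flip probability by shifting and scaling the labels inside the log-loss. Their loss is affine in the label, so label errors perturb its gradient and leave its curvature intact. A privacy mechanism has a known flip probability, but an annotator does not. For that case, the available theory has two limitations. (1) Treating the flips as adversarial leaves a bias that never vanishes. (2) The classical analysis of joint maximum likelihood fixes the dimension and the parameter, although the Fisher information degenerates at weak signals. This leads to the following question.

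> *How accurately can a logistic model be learned when the flip probability is unknown, and can this be done efficiently?*

To our knowledge, no minimax rate was known for this problem. Our contributions are as follows.

**1. Reduction to One Scalar.** We run the debiased loss with an estimated scale. The scale error enters the analysis in the place that adversarial corruption occupies in Zhou et al. (2025).

**2. Sharp Rates for Logistic Regression.** At signal strength $r$, the minimax error is of order $\min\{r,\sqrt{d/N}+r^{-2}N^{-1/2}\}$. In particular, the unknown flip probability costs only a constant factor once $r\ge d^{-1/4}$.

**3. Sharp Rates for Bradley–Terry.** An identity on triangles gives a closed-form estimate of the flip probability. A matching lower bound identifies how far the scores must be from taking only two values.

Throughout, the flips are symmetric, there is no intercept, and the signal is bounded by a constant. One sparse regime of the Bradley–Terry model remains open (Section 7).

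## 2 Related Work

We discuss the closest results here. Appendix A credits the tools used in the proofs.

**Known flip probability.** Unbiased losses for noisy labels appear in Natarajan et al. (2013). Song et al. (2020), Chowdhury et al. (2024) and Zhou et al. (2025) prove estimation bounds for logistic models with known flip rates. For clean labels, see Hsu and Mazumdar (2024) and Chen and Mazumdar (2026) on Gaussian designs, and Shah et al. (2016) on pairwise comparisons.

**Unknown flip probability.** Copas (1988) studies this model, and Hausman et al. (1998) treat identification and fixed-parameter asymptotics. Carroll et al. (2006) warn that the flip rates are only weakly identified. Nonparametric estimators need regions where the clean label is almost deterministic (Scott, 2015; Liu and Tao, 2016), and bounded logits provide none. Single-index methods recover the direction of the parameter (Plan and Vershynin, 2013), but not its length. Luo et al. (2026) address a different question, namely which individual comparisons are unreliable.

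## 3 Preliminaries

**Flipped Labels.** We observe $n$ independent copies of $(x,z)\in\mathbb R^d\times\{\pm1\}$. The clean label has conditional mean $\tanh\langle\theta,x\rangle$, which is logistic regression with coefficients $2\theta$. It is flipped with probability $(1-\rho)/2$, so
$$m(x):=\mathbb E[z\mid x]=\rho\tanh\langle\theta,x\rangle .$$
The learner knows only that $\rho\in[\rho_0,1]$, where $0<\rho_0\le1/2$. We write
$$N=n\rho_0^2,\qquad s=1/\rho,\qquad q=s^2,\qquad w=\rho\theta,\qquad g_q(t)=\tanh(\sqrt q\,t)/\sqrt q .$$
Thus $m(x)=g_q(\langle w,x\rangle)$.

**Designs.** Fix $B>0$.

**Definition 3.1 (Regular design).** Let $d\ge2$ and $\kappa\ge1$. The law of $x$ is *regular* if:

- $\mathbb E\langle u,x\rangle^6\le\kappa^6$ for every unit vector $u$;
- its projection on every two-dimensional subspace has density at least $1/\kappa$ on the centered disc of radius $1/\kappa$.

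The parameter set is $\Theta=\{\theta:\|\theta\|\le B\}$.

Isotropic log-concave laws are regular with a universal $\kappa$ (Lovász and Vempala, 2007).

**Definition 3.2 (Bradley–Terry design).** There are $K$ items with scores $v\in\mathbb R^K$, where $\sum_i v_i=0$ and $\operatorname{range}(v):=\max_i v_i-\min_i v_i\le B$. A pair $(I,J)$ is uniform on $[K]^2$, and $z$ has mean $m_{IJ}=\rho\tanh(v_I-v_J)$. This is the model above with $d=K$, $x=\sqrt K(e_I-e_J)$ and $\theta=v/\sqrt K$. Let $\Theta$ be the set of such $\theta$.

In this design, $\|\hat\theta-\theta\|$ is the root mean squared error of the scores.

**Definition 3.3 (Minimax error).** For $\mathcal T\subseteq\Theta$, let $\mathfrak R(\mathcal T)$ be the infimum of all $e$ for which some estimator satisfies $\mathbb P(\|\hat\theta-\theta\|\le e)\ge0.9$ for every $\theta\in\mathcal T$ and $\rho\in[\rho_0,1]$.

**Conventions.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $B$ and $\kappa$. Our algorithms split the data into at most seven equal folds. In their description and analysis, $n$ denotes the size of one fold, which changes only constants. The lower bounds allow the estimator to know the design.

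## 4 Reduction to Flip-Rate Estimation

Both designs satisfy, for all $u\in\mathbb R^d$ and $\theta_1,\theta_2\in\Theta$,
$$\mathbb E\langle u,x\rangle^2\le\kappa^2\|u\|^2,\qquad \mathbb E\big[(\tanh\langle\theta_1,x\rangle-\tanh\langle\theta_2,x\rangle)\langle\theta_1-\theta_2,x\rangle\big]\ge\gamma\|\theta_1-\theta_2\|^2. \tag{1}$$
For Bradley–Terry, take $\kappa^2=2$ and $\gamma=2\operatorname{sech}^2B$. For a regular design, integrating over the disc in a plane containing $\theta_1,\theta_2$ gives $\gamma=\pi\operatorname{sech}^2(B)/(4\kappa^5)$.

For a trial scale $s'\ge1$, consider the loss
$$\ell_{s'}(\vartheta;x,z)=\ln\cosh\langle\vartheta,x\rangle-s'z\langle\vartheta,x\rangle .$$
At $s'=s$, this is the loss of Zhou et al. (2025) in $\pm1$ coding. It has the same Hessian for every $s'$. Let $\mathrm{Fit}(s')$ be the last iterate of one pass of projected stochastic gradient descent on $\Theta$, started at $0$, with step size $2/(\gamma(t+1))$ at time $t$.

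**Proposition 4.1.** *For every $s'\ge1$ and $\theta'\in\Theta$,*
$$\mathbb E\|\mathrm{Fit}(s')-\theta'\|^2\le\frac{\kappa^2}{\gamma^2}\left(\frac{16s'^2d}{n}+\big\|\tanh\langle\theta',x\rangle-s'm(x)\big\|_{L^2}^2\right).$$

The proof is in Appendix B.1. Taking $\theta'=\theta$ and applying Markov's inequality gives the reduction.

**Corollary 4.2.** *Let $\hat s\in[1,1/\rho_0]$ be computed from other folds. With probability at least $0.99$,*
$$\|\mathrm{Fit}(\hat s)-\theta\|\lesssim\sqrt{d/N}+|\hat s/s-1|\,\|\theta\| .$$

## 5 Flip-Rate Estimation

### 5.1 Our Algorithms

**Regular designs.** For small $t$, we have $g_q(t)\approx t-qt^3/3$. The flip rate therefore first appears in the cubic term, where an error in the linear term can mask it. The last step below removes that error by regressing out the features.

> **Algorithm 1.** Each step uses a new fold.
>
> 1. Compute $a=\|\frac1n\sum_i z_ix_i\|$. The grid consists of $q_0=1$ and all $q_j=1+j/(a^3\sqrt n)$, $j\ge1$, that are at most $\min\{\rho_0^{-2},4\kappa^4B^2/a^2\}$.
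> 2. For each $j$, set $w_j=\mathrm{Fit}(\sqrt{q_j})/\sqrt{q_j}$.
> 3. Set $\hat w=w_j$ for the $j$ minimizing $\sum_i\big(z_i-g_{q_j}(\langle w_j,x_i\rangle)\big)^2$.
> 4. Return $\hat q=q_j$ for the $j$ minimizing $\min_{b\in\mathbb R^d}\sum_i\big(z_i-g_{q_j}(\langle\hat w,x_i\rangle)-\langle b,x_i\rangle\big)^2$.

The grid has more than one point only if $0<a\le2\kappa^2B$. It therefore has $O(\sqrt n)$ points, and the running time is polynomial.

**Bradley–Terry.** Score differences around a triangle sum to zero. The addition formula for $\tanh$ then gives
$$m_{ij}+m_{jk}+m_{ki}=-q\,m_{ij}m_{jk}m_{ki}. \tag{2}$$
We solve a weighted sum of these equations for $q$.

> **Algorithm 2.**
>
> 1. From fold $\ell\in\{1,\dots,6\}$, form $Y^\ell=\frac{K^2}{n}\sum_t z_te_{I_t}e_{J_t}^\top$ and $b_i^\ell=\frac1K\sum_jY^\ell_{ij}$.
> 2. Set $h_{ijk}=(b^1_i-b^1_j)(b^2_j-b^2_k)(b^3_k-b^3_i)$.
> 3. Return the following ratio, clipped to $[1,\rho_0^{-2}]$, or $1$ if it is undefined:
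> $$\hat q=-\frac{\sum_{ijk}h_{ijk}(Y^4_{ij}+Y^4_{jk}+Y^4_{ki})}{\sum_{ijk}h_{ijk}Y^4_{ij}Y^5_{jk}Y^6_{ki}} .$$

### 5.2 Estimation Error Bounds

**Theorem 5.1.** *For regular designs there is a constant $C_0$ such that, if $\|w\|\ge C_0\sqrt{d/n}$, then with probability at least $0.94$ Algorithm 1 satisfies*
$$|\hat q-q|\,\|w\|^3\lesssim n^{-1/2}+\|\theta\|^2\sqrt{d/n}.$$

**Remark 5.2.** Step 3 is ordinary validation. Our analysis of that step alone gives $\sqrt{d/n}$ on the right, and hence a worst-case final error of $(d/N)^{1/6}$. Step 4 removes the dimension from the slow term.

Equation (2) is informative only for triples with three distinct scores. We measure this by
$$\mathcal V(v)^2=\frac1{K^3}\sum_{ijk}(v_i-v_j)^2(v_j-v_k)^2(v_k-v_i)^2 .$$
For $0<r\le B$ and $\Delta>0$, let $\mathcal T(r,\Delta)$ be the set of parameters with $\operatorname{range}(v)\le r$ and $\mathcal V(v)\ge\Delta$. Put
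$$\Gamma=\frac1{\Delta\sqrt N}+\frac{r^2\sqrt K}{\Delta^2N},\qquad \Gamma'=\Gamma\Big(1+\frac{K^{3/2}}N\Big).$$

**Theorem 5.3.** *Suppose that $\sqrt{K/N}\le r$ and that $\Gamma'$ is below a sufficiently small constant. On $\mathcal T(r,\Delta)$, Algorithm 2 satisfies $|\hat q/q-1|\lesssim\Gamma'$ with probability at least $0.97$.*

The proofs are in Appendices B.2 and B.3.

## 6 Putting It All Together: Minimax Rates

In both models, our estimator is $\hat\theta=\mathrm{Fit}(\sqrt{\hat q})$, computed on a new fold.

### 6.1 Logistic Regression

**Theorem 6.1.** *For every regular design, $\theta\in\Theta$ and $\rho\in[\rho_0,1]$, with probability at least $0.9$,*
$$\|\hat\theta-\theta\|\lesssim\sqrt{\frac dN}+\min\Big\{N^{-1/6},\frac1{\|\theta\|^2\sqrt N}\Big\}. \tag{3}$$
*Moreover, for every regular design and $0<r\le B$,*
$$\mathfrak R\big(\{r/2\le\|\theta\|\le r\}\big)\asymp\min\Big\{r,\sqrt{\frac dN}+\frac1{r^2\sqrt N}\Big\},\qquad \mathfrak R(\Theta)\asymp\min\Big\{1,\sqrt{\frac dN}+N^{-1/6}\Big\}.$$

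The proof is in Appendix B.4.

**Separation between Known and Unknown Flips.** With $\rho=\rho_0$ known, the rate is $\sqrt{d/N}$. In fixed dimension, not knowing $\rho$ therefore raises the sample size needed for error $e$ from order $e^{-2}$ to order $e^{-6}$. For $d\gtrsim N^{2/3}$, the two rates agree.

**Comparisons with Prior Work.** Fixed-parameter asymptotics give root-$n$ convergence at each nonzero $\theta$. Theorem 6.1 shows that no estimator achieves this uniformly, and it quantifies the weak identification noted by Carroll et al. (2006). The bounds of Zhou et al. (2025) cover unknown flips as adversarial corruption, at the cost of a fixed bias. For random flips, (3) is consistent and optimal.

### 6.2 Bradley–Terry

**Theorem 6.2.** *There is a constant $c_*>0$ such that, for $K\ge100$, $0<r\le B$ and $0<\Delta\le c_*r^3$,*
$$\min\Big\{r,\sqrt{K/N}+r\Gamma\Big\}\lesssim\mathfrak R(\mathcal T(r,\Delta))\lesssim\min\Big\{r,\sqrt{K/N}+r\Gamma'\Big\}.$$
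*The two sides have the same order if $N\ge K^{3/2}$, and also if $\Delta\ge r^2\sqrt{K/N}$.*

The proof is in Appendix B.5.

**Two Thresholds.** Take $r\asymp1$ and $N\asymp K^2$, the size of a round-robin tournament. The known-flip rate $K^{-1/2}$ is attainable exactly when $\Delta\gtrsim K^{-1/2}$. Consistent estimation is possible exactly when $\Delta K^{3/4}\to\infty$. Between these thresholds, the hard instances have two clusters of items. The differences within a cluster are too small to estimate individually, yet together they reveal the flip rate.

## 7 Discussion and Conclusion

For regular designs, our bounds are tight in $n$, $d$, $\rho_0$ and the signal strength, with no logarithmic gaps. For Bradley–Terry, they are tight unless both $N<K^{3/2}$ and $\Delta<r^2\sqrt{K/N}$. In that regime Algorithm 2 is limited by the number of observed triangles, and we do not know the optimal rate. We have not optimized the dependence on $B$. Models with an intercept and two different flip rates are also left open.

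## References

- Angrist, Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *JBES*.
- Bekker (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*.
- Carroll, Ruppert, Stefanski, Crainiceanu (2006). *Measurement Error in Nonlinear Models*, 2nd ed.
- Chen, Bennett, Collins-Thompson, Horvitz (2013). Pairwise ranking aggregation in a crowdsourced setting. *WSDM*.
- Chen, Mazumdar (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
- Chowdhury, Kini, Natarajan (2024). Provably robust DPO: Aligning language models with noisy feedback. *ICML*.
- Christiano et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Copas (1988). Binary regression models for contaminated data. *JRSS B*.
- Hausman, Abrevaya, Scott-Morton (1998). Misclassification of the dependent variable in a discrete-response setting. *J. Econometrics*.
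- Hsu, Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
- Jiang, Lim, Yao, Ye (2011). Statistical ranking and combinatorial Hodge theory. *Math. Programming*.
- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Liu, Tao (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Luo, Kesireddy, Vallepu (2026). Reliability-weighted direct preference optimization. arXiv:2610.41588.
- Mendelson (2015). Learning without concentration. *JACM*.
- Natarajan, Dhillon, Ravikumar, Tewari (2013). Learning with noisy labels. *NeurIPS*.
- Plan, Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*.
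- Robinson (1988). Root-N-consistent semiparametric regression. *Econometrica*.
- Rotnitzky, Cox, Bottai, Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli*.
- Scott (2015). A rate of convergence for mixture proportion estimation. *AISTATS*.
- Shah et al. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*.
- Song, Dai, Raskutti, Barber (2020). Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *JMLR*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Vershynin (2018). *High-Dimensional Probability*.
- Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*.
- Zhou, Wu, Orabona (2025). A unified theoretical analysis of private and robust offline alignment: from RLHF to DPO. *ICML*.

## Appendix A. Additional Related Work

**Singular models.** The function $a\tanh(bt)$ is a standard example of a singular model (Watanabe, 2009). Slow rates under singular information are classical (Rotnitzky et al., 2000).

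**Tools.** Proposition 4.1 combines the gradient decomposition of Zhou et al. (2025) with the step sizes of Lacoste-Julien et al. (2012). Step 4 of Algorithm 1 is partialling out, as in Robinson (1988), and its analysis uses the small-ball method (Mendelson, 2015). Triangle sums of comparisons appear in Jiang et al. (2011). Algorithm 2 is a split-sample instrumental variable estimator (Angrist and Krueger, 1995). The second term of $\Gamma$ parallels the many-instrument variance of Bekker (1994).

## Appendix B. Proofs

Differentiation gives
$$\partial_tg_q(t)=1-\tanh^2(\sqrt q\,t),\qquad \partial_qg_q(t)=-t^3\psi(\sqrt q\,t), \tag{4}$$
where $\psi(y)=y^{-3}\int_0^yu\tanh u\operatorname{sech}^2u\,du$. For $u\ge0$ we have $u-\frac43u^3\le\tanh u\operatorname{sech}^2u\le u$. Hence $0\le\psi\le1/3$ and $|\psi(y)-1/3|\le y^2$. In particular,
$$|g_q(t)-g_{q'}(t)|\le|q-q'|\,|t|^3/3. \tag{5}$$

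### B.1 Proof of Proposition 4.1

Let $\beta=\|\tanh\langle\theta',x\rangle-s'm(x)\|_{L^2}$. The gradient at the iterate $\vartheta_t$ is $G_t=(\tanh\langle\vartheta_t,x_t\rangle-s'z_t)x_t$, and $\mathbb E\|G_t\|^2\le4s'^2\kappa^2d$. Add and subtract $\tanh\langle\theta',x_t\rangle$, and use (1) and Cauchy–Schwarz:
$$\mathbb E[\langle G_t,\vartheta_t-\theta'\rangle\mid\vartheta_t]\ge\gamma\|\vartheta_t-\theta'\|^2-\kappa\beta\|\vartheta_t-\theta'\|\ge\frac\gamma2\|\vartheta_t-\theta'\|^2-\frac{\kappa^2\beta^2}{2\gamma}.$$
Put $A_t=\mathbb E\|\vartheta_t-\theta'\|^2$. Projection is nonexpansive, so
$$A_{t+1}\le\frac{t-1}{t+1}A_t+\frac{2\kappa^2\beta^2}{\gamma^2(t+1)}+\frac{16s'^2\kappa^2d}{\gamma^2(t+1)^2}.$$
Multiply by $t(t+1)$, sum over $1\le t\le n$, and divide by $n(n+1)$. ∎

### B.2 Proof of Theorem 5.1

We use two claims, proved in Appendix C.

**Claim B.1 (Selection).** *Let $L_j$ be random variables and $D_j\ge0$ numbers, indexed by finitely many integers. Let $*$ denote a fixed index $j_*$. Suppose that for all $j$,*
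$$\mathbb E(L_j-L_*)=D_j^2-D_*^2,\qquad \operatorname{Var}(L_j-L_*)\le\frac{16(D_j+D_*)^2}n,\qquad D_j+D_*\ge\frac{c_0|j-j_*|}{\sqrt n}.$$
*Then any minimizer $\hat\jmath$ of $L_j$ satisfies $\mathbb P(D_{\hat\jmath}>2D_*+t/\sqrt n)\le192/(c_0t)$ for all $t>0$.*

**Claim B.2 (Separation).** *Consider a regular design. Let $p,p'>0$ and $u,b\in\mathbb R^d$, with $\max\{p,p'\}\|u\|^2\le R^2$. Let $F$ be either of the following:*

1. *$g_p(\langle u,x\rangle)-g_{p'}(\langle u,x\rangle)-\langle b,x\rangle$;*
2. *$g_p(\langle u,x\rangle)-g_{p'}(\langle u+b,x\rangle)$, provided that $p'\|u+b\|^2\le R^2$.*

*Then $\mathbb P\big(|F|\ge c(|p-p'|\|u\|^3+\|b\|)\big)\ge c$, where $c=c(R,\kappa)>0$.*

We discard six events, each of probability at most $0.01$. None of the constants below depends on $C_0$, which is chosen last. In each step we condition on the earlier folds.

**Step 1: the grid.** By (1), $\gamma\|w\|\le\|\mathbb E zx\|\le\kappa^2\|w\|$. The empirical mean of $zx$ has mean squared error at most $\kappa^2d/n$. For large $C_0$, outside a first event,
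$$\gamma\|w\|/2\le a\le2\kappa^2\|w\|.$$
Since $q\le B^2/\|w\|^2$, the value $q$ does not exceed the cap on the grid. Let $q_*$ be the largest grid point that is at most $q$, and put $R=8\kappa^2B/\gamma$. Then
$$(q-q_*)\|w\|^3\lesssim n^{-1/2},\qquad |q_j-q_*|\|w\|^3\asymp\frac{|j-j_*|}{\sqrt n},\qquad q_j(2\|w\|)^2\le R^2. \tag{6}$$

**Step 2: one candidate is accurate.** Apply Proposition 4.1 with $s'=\sqrt{q_*}$ and $\theta'=s'w$, which lies in $\Theta$ because $s'\le s$. By (5) and (6),
$$\|\tanh\langle\theta',x\rangle-s'm(x)\|_{L^2}=s'\|g_{q_*}(\langle w,x\rangle)-g_q(\langle w,x\rangle)\|_{L^2}\lesssim s'/\sqrt n .$$
Outside a second event, $\|w_*-w\|\lesssim\sqrt{d/n}$.

**Step 3: validation finds $w$.** Let $D_j=\|g_{q_j}(\langle w_j,x\rangle)-m(x)\|_{L^2}$. Each $g_{q_j}$ is 1-Lipschitz, so $D_*\lesssim\sqrt{d/n}$. Since $q_j\|w_j\|^2\le B^2\le R^2$, part 2 of Claim B.2 gives
$$D_j\gtrsim|q_j-q|\|w\|^3+\|w_j-w\|. \tag{7}$$

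Let $L_j$ be the average validation loss. The mean condition of Claim B.1 holds because $\mathbb E[z\mid x]=m(x)$. The variance condition holds because labels and predictions lie in $[-1,1]$. The last condition follows from (6) and (7). Outside a third event, the selected index has $D_{\hat\jmath}\lesssim\sqrt{d/n}$. By (7),
$$\|\hat w-w\|\lesssim\sqrt{d/n}.$$
For large $C_0$, this also gives $\|w\|/2\le\|\hat w\|\le2\|w\|$.

**Step 4: partialling out finds $q$.** Let $X$ be the design matrix of the fourth fold, and let $P$ project onto the orthogonal complement of its column space. Write $\|\cdot\|_n=\|\cdot\|/\sqrt n$, and set
$$\mathbf m=(m(x_i))_i,\qquad \mathbf g_j=(g_{q_j}(\langle\hat w,x_i\rangle))_i,\qquad D_j=\|P(\mathbf g_j-\mathbf m)\|_n .$$

*Upper bound on $D_*$.* Since $PX=0$, we have $D_*\le\|\mathbf g_*-\mathbf m-X(\hat w-w)\|_n$. With $t=\langle w,x\rangle$ and $\hat t=\langle\hat w,x\rangle$, equations (4) and (5) give
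$$|g_{q_*}(\hat t)-g_q(t)-(\hat t-t)|\le q\max\{t^2,\hat t^2\}|\hat t-t|+(q-q_*)|t|^3/3 .$$
Apply Hölder's inequality, the sixth-moment bound and Markov's inequality. Since $q\|w\|^2=\|\theta\|^2$, outside a fourth event,
$$D_*\lesssim\|\theta\|^2\sqrt{d/n}+n^{-1/2}. \tag{8}$$

*Separation.* Fix $j$, and let $F_j(x)=g_{q_j}(\langle\hat w,x\rangle)-g_{q_*}(\langle\hat w,x\rangle)$. By part 1 of Claim B.2, each set
$$\{x:|F_j(x)-\langle b,x\rangle|\ge c|q_j-q_*|\|\hat w\|^3\},\qquad b\in\mathbb R^d,$$
has probability at least $c$. These sets are unions of two halfspaces in the coordinates $(x,F_j(x))$, so their VC dimension is $O(d)$.

Also $n\ge C_0^2d/B^2$, because $\|w\|\le B$. By Lemma D.1 and a union bound over $j$, all these sets contain at least $cn/2$ sample points, except with probability $C\sqrt n\,e^{-c'n}$. This is the fifth event, and its probability is at most $0.01$ for large $C_0$. Outside it,
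$$D_j+D_*\ge\min_b\|\mathbf g_j-\mathbf g_*-Xb\|_n\gtrsim|q_j-q_*|\|w\|^3\quad\text{for all }j. \tag{9}$$

*Selection.* Condition on $X$. The algorithm minimizes $L_j=\|P(\mathbf z-\mathbf g_j)\|_n^2$, and
$$L_j-L_*=D_j^2-D_*^2+\tfrac2n\langle\mathbf z-\mathbf m,P(\mathbf g_*-\mathbf g_j)\rangle .$$
The coordinates of $\mathbf z-\mathbf m$ are independent and centered, with variance at most one. Together with (6) and (9), this verifies the conditions of Claim B.1. Outside a sixth event, $D_{\hat\jmath}\le2D_*+C/\sqrt n$. Combining this with (6), (8) and (9) proves the theorem. ∎

### B.3 Proof of Theorem 5.3

For arrays indexed by $(i,j,k)$, use the inner product $\langle T,U\rangle=K^{-3}\sum_{ijk}T_{ijk}U_{ijk}$ and its norm.

**Claim B.3 (Products of errors).** *Let $\xi^1,\dots,\xi^t$ be independent centered arrays, each with covariance at most $\nu I$. Suppose that each is indexed by some of the variables $i,j,k$, and that $u$ distinct variables occur in total. For fixed $T$,*
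$$\mathbb E\langle T,\xi^1\cdots\xi^t\rangle^2\le\nu^tK^{-u}\|T\|^2 .$$

Let $\sigma=\sqrt{K/N}\le r$, $\mathcal V=\mathcal V(v)$, $b_i=\frac1K\sum_jm_{ij}$ and $\Pi_{ijk}=m_{ij}m_{jk}m_{ki}$. The array $Y^\ell$ has mean $m$ and covariance at most $(K^2/n)I$. Hence $b^\ell$ has mean $b$ and covariance at most $(K/n)I$. We also use
$$|m_{ij}|,|b_i|\le\rho r,\qquad K/n\le\rho^2\sigma^2,\qquad 1/n\le\rho^2/N,\qquad \|q\Pi\|\le\rho\mathcal V .$$

Put $W=q\langle h,\Pi\rangle$ and $E=Y^4-m$. By (2), the estimate before clipping satisfies
$$\frac{\hat q}q=\frac{W+e_1}{W+e_2},\qquad e_1=-\langle h,E_{ij}+E_{jk}+E_{ki}\rangle,\qquad e_2=q\langle h,Y^4_{ij}Y^5_{jk}Y^6_{ki}-\Pi\rangle .$$

**Signal.** Both $m_{ij}$ and $b_i-b_j$ equal $\rho(v_i-v_j)$ times a factor in $[\operatorname{sech}^2B,1]$. The three factors of $h_{ijk}$ are independent, so $\mathbb EW\gtrsim\rho^4\mathcal V^2$.

**Variance of $W$.** Substitute $b^\ell=b+\xi^\ell$ and expand $h$ into monomials. A monomial with $t\ge1$ error factors has $u\ge1$, and its other factors are bounded by $\rho r$. Claim B.3 gives
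$$\operatorname{Var}W\lesssim\frac{\rho^2\mathcal V^2}K\sum_{t=1}^3(\rho\sigma)^{2t}(\rho r)^{6-2t}\lesssim\frac{\rho^8\mathcal V^2r^4}N .$$

**Errors $e_1$ and $e_2$.** Independence and $\operatorname{Var}(b_i^\ell-b_j^\ell)\le2\rho^2\sigma^2$ give
$$\mathbb E\|h\|^2\lesssim\rho^6(\mathcal V^2+r^4\sigma^2).$$
Condition on $h$ and expand $Y^4,Y^5,Y^6$ around $m$. Terms with one error factor have $u=2$, and terms with more have $u=3$. By Claim B.3,
$$\mathbb E[e_1^2+e_2^2\mid h]\lesssim\|h\|^2\Big[\frac1n+\rho^{-4}\Big(\frac{\rho^4r^4}n+\frac{\rho^2r^2K}{n^2}+\frac{K^3}{n^3}\Big)\Big]\lesssim\rho^2\|h\|^2\Big(\frac1N+\sigma^6\Big).$$

**Conclusion.** Since $\mathcal V\ge\Delta$,
$$\frac{\operatorname{Var}W+\mathbb Ee_1^2+\mathbb Ee_2^2}{(\mathbb EW)^2}\lesssim\Big(\frac1{\Delta^2}+\frac{r^4\sigma^2}{\Delta^4}\Big)\Big(\frac1N+\sigma^6\Big)\le\Gamma'^2 .$$
With probability at least $0.97$, we therefore have $|W-\mathbb EW|+|e_1|+|e_2|\le C\Gamma'\,\mathbb EW$. If $C\Gamma'\le1/2$, then $|\hat q/q-1|\le2C\Gamma'$. Clipping cannot increase this error. ∎

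### B.4 Proof of Theorem 6.1

**Upper bounds.** Let $\hat s=\sqrt{\hat q}$. By Corollary 4.2, it suffices to bound $T=|\hat s-s|\,\|w\|$. If $\|w\|<C_0\sqrt{d/n}$, then $T\le\|w\|/\rho_0\lesssim\sqrt{d/N}$.

Otherwise, put $M=(\hat s+s)\|w\|$, so that $M\ge\max\{\|\theta\|,T\}$. Multiply the bound of Theorem 5.1 by $\hat s+s\le2/\rho_0$ to get
$$TM^2\lesssim N^{-1/2}+\|\theta\|^2\sqrt{d/N}.$$
Thus either $T\lesssim\sqrt{d/N}$ or $TM^2\lesssim N^{-1/2}$. In the second case, both $T\|\theta\|^2$ and $T^3$ are $O(N^{-1/2})$. This proves (3). The minimax upper bounds follow from (3) and the zero estimator.

**Lower bound from the dimension.** Fix $\rho=\rho_0$, and let $e=c\min\{r,\sqrt{d/N}\}$ with $c\le1/4$. The shell contains a ball of radius $e$, and hence $4^d$ points at mutual distances between $e/4$ and $2e$. By Lemma D.2, the sample laws have pairwise KL divergence at most $CNe^2\le Cc^2d$. For small $c$, Fano's inequality gives $\mathfrak R\gtrsim e$.

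**Lower bound from the flip rate.** Take $\|\theta\|=r$ and $0<\delta\le1/2$. Compare
$$(\theta,\rho_0)\qquad\text{with}\qquad\big(\theta/(1+\delta),\,(1+\delta)\rho_0\big).$$
Both parameters lie in the shell, at distance at least $2\delta r/3$. They have the same $w$, and $|q-q'|\le2\delta\rho_0^{-2}$. By (5), their label means differ by at most $\delta\rho_0|\langle\theta,x\rangle|^3$. Both means are bounded by $3/4$, so the sample laws have KL divergence at most $CN\delta^2r^6$.

Choose $\delta=c\min\{1,r^{-3}N^{-1/2}\}$. Lemma D.2 gives $\mathfrak R\gtrsim\min\{r,r^{-2}N^{-1/2}\}$.

The two lower bounds together give the rate on the shell. For $\Theta$, apply that rate at $r=B$ and at $r=\min\{B,N^{-1/6}\}$. ∎

### B.5 Proof of Theorem 6.2

Write $\sigma=\sqrt{K/N}$.

**Upper bound.** If the hypotheses of Theorem 5.3 fail, the zero estimator has error at most $r\lesssim\sigma+r\Gamma'$. Otherwise, combine Theorem 5.3 with Corollary 4.2, using $\|\theta\|\le r$ and $|\hat s/s-1|\le|\hat q/q-1|$.

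If $N\ge K^{3/2}$, then $\Gamma'\le2\Gamma$. If $\Delta\ge r^2\sigma$ and $\sigma\le r$, then $r(\Gamma'-\Gamma)\le2r\sigma^3/\Delta\le2\sigma$. If $\sigma>r$, both sides of the theorem equal $r$. This proves the last assertion.

Below we specify scores before centering. Fix a set $A$ of $\lfloor K/2\rfloor$ items.

**Lower bound from the dimension.** Fix $\rho=\rho_0$. Divide the items into three nearly equal groups with scores $0$, $r/3$ and $2r/3$. Perturb each score in $A$ by $\pm e$, where $e=c\min\{r,\sigma\}$ and $c\le1/12$. All the resulting vectors lie in $\mathcal T(r,\Delta)$ if $c_*$ is small.

Choose a Varshamov–Gilbert family of perturbations. Their differences vanish on at least half the items, so their distances after centering are of order $e$. The pairwise KL divergences are at most $CNe^2\le Cc^2K$. For small $c$, Fano's inequality gives $\mathfrak R\gtrsim\min\{r,\sigma\}$.

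**Lower bound from the flip rate.** We compare two priors, using the following claim.

**Claim B.4 (A hidden sign).** *Let $\omega$ be a uniform sign. Given $\omega$, draw independent signs, $k$ of them with mean $\alpha\omega$ and $l$ with mean $a+b\omega$. Let $P_\alpha$ be their joint law, with $\omega$ unobserved. If $|a|\le1/2$, $|b|\le1/4$ and $0\le\alpha'\le\alpha\le1/4$, then*
$$\mathrm{KL}(P_\alpha\|P_{\alpha'})\lesssim k(\alpha-\alpha')^2\min\{1,(k-1)\alpha^2+lb^2\}.$$

*The priors.* Let $\eta=C_1\Delta/r^2$, with $C_1$ chosen below. Afterwards we take $c_*$ small enough that $\eta\le\min\{r,1\}/4$. Draw independent uniform signs $\omega_i$ for $i\in A$.

The first prior has $\rho=\rho_0$, with $v_i=r/2+\eta\omega_i$ on $A$ and $v_i=0$ elsewhere. For $0<\delta\le1/2$, the second has
$$\rho'=(1+\delta)\rho_0,\qquad v_i'=\phi(v_i),\qquad \phi(t)=\operatorname{artanh}\frac{\tanh t}{1+\delta}.$$
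On $[0,B]$ we have $\frac23\operatorname{sech}^2B\le\phi'\le1/(1+\delta)$.

*Membership and separation.* Call $\omega$ balanced if each sign occupies at least a quarter of $A$. By Hoeffding's inequality, this has probability at least $0.99$. For balanced $\omega$, both vectors have range at most $r$ and $\mathcal V\gtrsim r^2\eta$. They therefore belong to $\mathcal T(r,\Delta)$ for large $C_1$.

For balanced $\omega$ and any $\omega'$, the difference $v(\omega)-v'(\omega')$ vanishes outside $A$. It is at least $\delta r/3$ wherever $\omega_i=1$. Each of these two sets contains a constant fraction of the items. Hence the balanced parts of the priors are at distance $\gtrsim\delta r$ after centering.

*Comparison means.* Put $m_\pm=\rho_0\tanh(r/2\pm\eta)=a\pm b$. Under both priors, item $i\in A$ has mean $a+b\omega_i$ against an item outside $A$. Pairs outside $A$ have mean zero. A pair $i,j\in A$ has mean $\alpha(\omega_i-\omega_j)/2$ under the first prior and $\alpha'(\omega_i-\omega_j)/2$ under the second, where
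$$\alpha=\frac{m_+-m_-}{1-m_+m_-/\rho_0^2},\qquad \alpha'=\frac{m_+-m_-}{1-m_+m_-/\rho'^2}.$$
We have $|a|\le1/2$, $0\le b\le\rho_0\eta$ and $0\le\alpha'\le\alpha=\rho_0\tanh2\eta\le2\rho_0\eta$. Since $0\le m_+m_-/\rho_0^2\le\min\{r^2,\tanh^2B\}$,
$$\alpha-\alpha'\lesssim\rho_0\eta r^2\delta .$$

*Decoupling the items.* Generate a comparison $(i,j)$ within $A$ by choosing an endpoint with a fair coin. If it is the first, report a sign with mean $\alpha\omega_i$. If it is the second, report the negative of a sign with mean $\alpha\omega_j$. This has the correct law, and the same holds with $\alpha'$ under the second prior. Assign each comparison across the boundary of $A$ to its endpoint in $A$.

Reveal the fair coins, which can only increase the KL divergence. Given the pairs and these coins, the observations assigned to different items are independent experiments of the form in Claim B.4, with counts $k_i,l_i$. A comparison is assigned to a given item with probability at most $2/K$. Hence
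$$\mathbb Ek_i\le2n/K,\qquad \mathbb E[k_i(k_i+l_i-1)]\le4n^2/K^2 .$$
Summing Claim B.4 over the items bounds the divergence between the two mixtures by
$$Cn(\alpha-\alpha')^2\min\{1,N\eta^2/K\}\lesssim\delta^2\min\Big\{N\Delta^2,\frac{N^2\Delta^4}{r^4K}\Big\}\lesssim\frac{\delta^2}{\Gamma^2}.$$

Take $\delta=c\min\{1,\Gamma\}$, so that the divergence is at most $1/2$. Suppose an estimator has error below half the separation with probability $0.9$ throughout $\mathcal T(r,\Delta)$. It would yield a test between the priors with both error probabilities at most $0.11$, contradicting Lemma D.2. Thus $\mathfrak R\gtrsim r\min\{1,\Gamma\}$. Combining the two lower bounds completes the proof. ∎

## Appendix C. Proofs for Claims

**Proof of Claim B.1.** Suppose $D_j>2D_*+t/\sqrt n$. Then $D_j-D_*\ge\max\{t/\sqrt n,(D_j+D_*)/3\}$. By Chebyshev's inequality,
$$\mathbb P(L_j\le L_*)\le\frac{16}{n(D_j-D_*)^2}\le16\min\Big\{\frac1{t^2},\frac9{c_0^2|j-j_*|^2}\Big\}.$$
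The sum over such $j$ is at most $32\int_0^\infty\min\{t^{-2},9(c_0y)^{-2}\}\,dy=192/(c_0t)$. ∎

**Proof of Claim B.2.** The function $F$ depends only on the projection of $x$ on a plane containing $u$ and $b$. Consider projections $\lambda\xi$ with $\|\xi\|\le1$, where $\lambda\le1/\kappa$. Put
$$Q(\xi)=-\tfrac13(p-p')\lambda^3\langle u,\xi\rangle^3-\lambda\langle b,\xi\rangle,\qquad M=\lambda^3|p-p'|\|u\|^3+\lambda\|b\|.$$
In both cases, (4) gives $|F-Q|\le R^2\lambda^2M$. Also $|Q|\le M$.

All norms on bivariate polynomials of degree at most three are equivalent. One such norm is the sum of the supremum norms of the homogeneous parts on the unit disc, and for $Q$ it is at least $M/3$. So the average of $Q^2$ on the disc is at least $4c_1^2M^2$, for a universal $c_1>0$. It follows that $|Q|\ge c_1M$ on at least a $3c_1^2$ fraction of the disc.

Take $\lambda=\min\{1/\kappa,\sqrt{c_1/2}/R\}$. Then $|F|\ge c_1M/2$ with probability at least $3c_1^2\pi\lambda^2/\kappa$. ∎

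**Proof of Claim B.3.** The tensor $\xi^1\otimes\cdots\otimes\xi^t$ is centered and has covariance at most $\nu^tI$. The inner product is a linear form in this tensor with at most $K^u$ nonzero coefficients. Each coefficient is $K^{-u}$ times an average of $T$ over the other variables. By Jensen's inequality, their squares sum to at most $K^{-u}\|T\|^2$. ∎

**Proof of Claim B.4.** The case $k=0$ is trivial. Revealing $\omega$ gives the bound $2k(\alpha-\alpha')^2$. Put $\beta=b/\sqrt{1-a^2}$ and $\Lambda=(k-1)\alpha^2+l\beta^2$. Since $\beta^2\asymp b^2$, it remains to treat $\Lambda\le1$.

Let $Q$ be the product law with means $0$ for the first $k$ signs and $a$ for the others. Let $U_i$ and $V_j$ be the corresponding standardized signs, so that $U_i^2=1$ and $V_j^2\le3$. The density of $P_\alpha$ with respect to $Q$ is
$$f_\alpha=\frac12\sum_{\omega=\pm1}\prod_{i\le k}(1+\omega\alpha U_i)\prod_{j\le l}(1+\omega\beta V_j).$$
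By the arithmetic–geometric mean inequality, and $\sqrt{1-y}\ge e^{-y}$ on $[0,1/2]$,
$$f_{\alpha'}\ge(1-\alpha'^2)^{k/2}\prod_j(1-\beta^2V_j^2)^{1/2}\ge e^{-3\Lambda-1}\ge e^{-4}.$$

Only monomials of even degree survive in $f_\alpha$, and the monomials are orthonormal under $Q$. Hence
$$\mathbb E_Q(f_\alpha-f_{\alpha'})^2\le\sum_{i\ge1,\ i+j\ge2}\binom ki\binom lj(\alpha^i-\alpha'^i)^2\beta^{2j}.$$
Now use $\alpha^i-\alpha'^i\le i\alpha^{i-1}(\alpha-\alpha')$ and $i^2\binom ki\le k2^{i-1}\binom{k-1}{i-1}$. The sum is at most
$$k(\alpha-\alpha')^2\big[(1+2\alpha^2)^{k-1}(1+\beta^2)^l-1\big]\le k(\alpha-\alpha')^2(e^{2\Lambda}-1).$$
Finally, $\mathrm{KL}\le\chi^2\le e^4\,\mathbb E_Q(f_\alpha-f_{\alpha'})^2\lesssim k(\alpha-\alpha')^2\Lambda$. ∎

## Appendix D. Auxiliary Results

**Lemma D.1** (VC inequality; Vershynin, 2018, Section 8.3, with McDiarmid's inequality). *For a class of sets of VC dimension $V$ and $n$ i.i.d. samples, the empirical and true probabilities differ uniformly by at most $C\sqrt{V/n}+t$, with probability at least $1-e^{-2nt^2}$.*

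**Lemma D.2** (Standard testing bounds; Tsybakov, 2009, Chapter 2).

1. *For random signs with means $\mu$ and $\mu'$, $\mathrm{KL}\le\chi^2=(\mu-\mu')^2/(1-\mu'^2)$.*
2. *If two laws have KL divergence at most $1/2$, the two error probabilities of any test between them sum to at least $1/2$.*
3. *(Fano.) Among $M$ laws with pairwise KL divergence at most $H$, every identification rule has average error probability at least $1-(H+\ln2)/\ln M$.*
4. *(Varshamov–Gilbert.) For $k\ge8$, the cube $\{\pm1\}^k$ contains at least $2^{k/8}$ points at pairwise Hamming distance at least $k/8$.*
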